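\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\title{A Short Proof of the Approximation Guarantee for\\ Policy Gradient with Aggregated States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy gradient methods cope well with the error introduced by state aggregation. Russo proved that every stationary point of their objective has per-period regret at most $2\epsilon$, where $\epsilon$ is the largest variation of a state-action value within a segment of the partition. This paper proves that theorem, including its maximum-norm form, in two short steps that use only the Bellman equation of a fixed policy. The gradient is never computed and no occupancy measure appears. If the bound failed, the optimal decision at the worst state would be an improvement throughout that state's segment, and moving toward it would raise the objective at a linear rate.
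\end{abstract}

\section{Introduction}
A common way to make a large control problem tractable is to group its states into segments and act identically within each one. Some loss is then unavoidable, but its size depends on the algorithm that picks the policy. Errors made by approximate value iteration and approximate policy iteration can compound over the planning horizon \citep{bt96,vanroy06}.

\citet{russo} showed that policy gradient methods escape this compounding. Let $\epsilon_\phi$ be the largest variation of a state-action value within a segment and let $\gamma$ be the discount factor. His main theorem bounds the per-period regret of any stationary point by $2\epsilon_\phi$, provided every segment has positive initial probability. With the same representation, he shows that approximate policy iteration can lose an amount of order $\epsilon_\phi/(1-\gamma)$.

The original proof goes through the policy gradient theorem, which it derives from the performance difference lemma. The gradient formula gives a Bellman equation averaged over the policy's occupancy measure. That equation is split across segments and turned into a pointwise inequality, which is then iterated under the Bellman optimality operator.

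This paper proves the same statement without that chain of results. We take the state where the policy loses most and copy the optimal decision there onto its segment. Two differences of value functions enter the argument, and it suffices to look at the maximum of one and the minimum of the other. Section~\ref{sec:main} contains the whole proof. Section~\ref{sec:tight} shows that the constant $2$ cannot be lowered, and Section~\ref{sec:drives} compares the two proofs.

The scope is that of the original theorem. We study the quality of stationary points and say nothing about the time or data needed to reach one.

\paragraph{Further discussion of related literature.}
Both devices in the proof are old. Bounding a policy's loss by examining the state where it is largest is the method of \citet{singhyee}, and what it yields here is the standard Bellman residual bound \citep[see][]{williamsbaird}. The second device is the policy improvement argument of \citet{howard}, applied to a mixture of policies as in \citet{kakadelangford}. The closest version is due to \citet[Lemmas 3 and 4 and Remark 1]{montufarrauh}, who build on \citet{montufar15}. For memoryless policies in partially observed problems, they bound the value from below by a linear function on a cone of improving policies. They use this to limit how many actions an optimal policy must randomize over. Our observation is that a violation of Russo's bound at the worst state supplies a strictly improving direction in that cone. Both devices are proved where they are used.

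\citet{scherrergeist} and \citet{bhandarirusso} bound the loss of stationary points in more general policy classes. They too work with an occupancy-weighted Bellman equation, and their bounds carry distribution shift and horizon factors. The guarantees of \citet{pcpg,agarwal21} apply to state aggregation, but they concern particular natural gradient algorithms and other error measures. To our knowledge, Russo's is the only earlier proof of the theorem considered here.

\section{Problem Formulation}
A Markov decision process is given by finite sets $\Sc$ and $\Ac$ of states and actions, expected rewards $r(s,a)$, transition probabilities $P(s'|s,a)$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\rho$. Write $\Delta(\Ac)$ for the probability distributions on $\Ac$, and $\Pi$ for the set of policies $\pi:\Sc\to\Delta(\Ac)$. Any function of an action is extended to $d\in\Delta(\Ac)$ by averaging, so that $r(s,d)=\sum_a d_a\,r(s,a)$, and so on.

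\paragraph{Value functions and the objective.}
For $\pi\in\Pi$, put
\[
V_\pi(s)=\E^\pi\Big[\sum_{k\ge0}\gamma^k r(s_k,a_k)\,\Big|\,s_0=s\Big],
\qquad
Q_\pi(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V_\pi(s').
\]
Let $\pi^*$ be an optimal policy, meaning that $V^*=V_{\pi^*}$ dominates every $V_\pi$ at every state. Policy gradient methods ascend the per-period reward
\[
J(\pi)=(1-\gamma)\sum_s\rho(s)V_\pi(s).
\]

\paragraph{Advantages.}
Conditioning on the first transition gives the Bellman equation $V_\pi(s)=Q_\pi(s,\pi(s))$. The advantage of $d\in\Delta(\Ac)$ over $\pi$ at $s$ is
\[
A_\pi(s,d)=Q_\pi(s,d)-Q_\pi(s,\pi(s)).
\]
For two policies $\mu$ and $\pi$ we have $V_\mu(s)-V_\pi(s)=Q_\mu(s,\mu(s))-Q_\pi(s,\pi(s))$. Adding and subtracting $Q_\pi(s,\mu(s))$ turns this into
\begin{equation}\label{eq:diff}
(V_\mu-V_\pi)(s)=A_\pi(s,\mu(s))+\gamma\sum_{s'}P(s'|s,\mu(s))\,(V_\mu-V_\pi)(s').
\end{equation}
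All we will need to know about the sum is that it lies between the minimum and the maximum of $V_\mu-V_\pi$.

\section{State aggregation}
Fix a map $\phi:\Sc\to\{1,\dots,m\}$ and call the sets $\phi^{-1}(i)$ segments. The state-aggregated policies are those that are constant on each segment. They form a convex set $\Pi_\phi\subset\Pi$. The accuracy of $\phi$ is measured as in \citet{russo}.

\begin{defn}[Aggregation error]\label{def:error}
\[
\epsilon_\phi=\sup\big\{\,|Q_\pi(s,a)-Q_\pi(s',a)|\;:\;\pi\in\Pi_\phi,\ a\in\Ac,\ \phi(s)=\phi(s')\,\big\}.
\]
\end{defn}
By averaging, the bound $\epsilon_\phi$ remains valid when the action $a$ is replaced by a distribution over actions.

\section{Approximation guarantee for policy gradient with aggregated states}\label{sec:main}
\paragraph{Stationary points.}
Since $V_\pi$ solves a nonsingular linear system whose coefficients are affine in $\pi$, the objective $J$ is differentiable and the next definition makes sense.

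\begin{defn}\label{def:stationary}
We call $\pi\in\Pi_\phi$ a stationary point\footnote{Membership in $\Pi_\phi$ is implicit in the definition in \citet{russo} and is used in his proof. It cannot be dropped. Take two absorbing states in one segment, $r(s,a)=a\in\{0,1\}$, and $\rho$ concentrated on the first state. Then $\epsilon_\phi=0$, yet a maximizer of $J$ outside $\Pi_\phi$ may play $0$ at the second state.} of $J$ on $\Pi_\phi$ if, for all $\pi'\in\Pi_\phi$,
\[
\langle\nabla J(\pi),\pi'-\pi\rangle=\lim_{t\downarrow0}\frac{J\big((1-t)\pi+t\pi'\big)-J(\pi)}{t}\le0 .
\]
\end{defn}

\paragraph{Quality of stationary points.}
The following is Theorem 3 of \citet{russo}, with the same hypotheses and conclusion.

\begin{thm}[Russo]\label{thm:main}
Assume that $\rho$ gives positive probability to every segment. Then every stationary point $\pi$ of $J$ on $\Pi_\phi$ satisfies
\[
J(\pi^*)-J(\pi)\le(1-\gamma)\|V_\pi-V^*\|_\infty\le2\epsilon_\phi .
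\]
\end{thm}

\begin{proof}
The first inequality holds because an average is at most a maximum. For the second, put $M=\|V^*-V_\pi\|_\infty$ and suppose that $\delta=(1-\gamma)M-2\epsilon_\phi$ is positive.

\emph{The worst state provides a decision that is better on its whole segment.}
Choose $x$ with $V^*(x)-V_\pi(x)=M$, let $B$ be its segment, and let $d=\pi^*(x)$. Taking $\mu=\pi^*$ and $s=x$ in \eqref{eq:diff} gives $M\le A_\pi(x,d)+\gamma M$. As $\pi$ is constant on $B$, each of the two terms defining $A_\pi(x,d)$ changes by at most $\epsilon_\phi$ when $x$ is replaced by another state of $B$. Hence
\begin{equation}\label{eq:segment}
A_\pi(s,d)\ge(1-\gamma)M-2\epsilon_\phi=\delta\qquad\text{for all }s\in B .
\end{equation}

\emph{Moving toward that decision raises $J$ at a linear rate.}
Let $\pi'\in\Pi_\phi$ equal $d$ on $B$ and $\pi$ elsewhere. For $t\in(0,1]$, put $\mu=(1-t)\pi+t\pi'$ and $D=V_\mu-V_\pi$. The advantage $A_\pi(s,\mu(s))$ is $tA_\pi(s,d)$ on $B$ and zero elsewhere, so \eqref{eq:diff} and \eqref{eq:segment} give
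\[
D(s)\ge t\delta\,\ind_B(s)+\gamma\min D\qquad\text{for all }s\in\Sc .
\]
In particular $\min D\ge\gamma\min D$, so $\min D\ge0$, and therefore
\begin{equation}\label{eq:gain}
D\ge t\delta\,\ind_B .
\end{equation}
Averaging over $\rho$ yields $(J(\mu)-J(\pi))/t\ge(1-\gamma)\rho(B)\delta$. This lower bound is positive and independent of $t$, so $\pi$ is not a stationary point.
\end{proof}

\section{Tightness of the constant}\label{sec:tight}
The proof pays $\epsilon_\phi$ twice in \eqref{eq:segment}, once for the new decision and once for the current one. Two states suffice to show that both payments are needed.

\begin{example}\label{ex:tight}
Let $\Sc=\Ac=\{0,1\}$, with action $a$ always leading to state $a$. There is a single segment, and $\rho(0)=1$. For some $\epsilon>0$, the rewards are
\[
r(s,a)=\epsilon\,\big[\gamma a+s(2a-1)\big].
\]
\end{example}

Transitions do not depend on the current state, so $Q_\pi(1,a)-Q_\pi(0,a)=\epsilon(2a-1)$ for every $\pi$, and $\epsilon_\phi=\epsilon$. Let $\pi_p\in\Pi_\phi$ play action $1$ with probability $p$. Its expected reward is $\epsilon\gamma p$ in the first period and $\epsilon[\gamma p+p(2p-1)]$ in each later one, so
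\[
J(\pi_p)=2\gamma\epsilon p^2 .
\]
Thus $\pi_0$ is a stationary point. We have $V_{\pi_0}(1)=-\epsilon$. Also $V^*(1)=(1+\gamma)\epsilon/(1-\gamma)$, because staying at state $1$ earns the largest reward in every period. It follows that
\[
(1-\gamma)\big(V^*(1)-V_{\pi_0}(1)\big)=2\epsilon_\phi,
\qquad
J(\pi^*)-J(\pi_0)\ge J(\pi_1)=2\gamma\epsilon_\phi .
\]
The maximum-norm bound is therefore attained for every $\gamma$, and the regret bound is approached as $\gamma\to1$.

\section{What makes the proof shorter? The state weights are never needed}\label{sec:drives}
The argument of \citet{russo} has four stages.
\begin{enumerate}
\item It obtains a formula for $\nabla J$ from the performance difference lemma, using differentiability of the occupancy measure to control a remainder (his Lemma 5).
\item It deduces that a stationary point maximizes an occupancy-weighted Bellman update over $\Pi_\phi$ (his Lemma 6).
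\item It splits that maximization into conditional expectations, one per segment, and compares the maximizer with the best state-action pair of the segment through an intermediate state.
\item It iterates the resulting inequality under the Bellman optimality operator and appeals to the convergence of value iteration.
\end{enumerate}

Much of stages 1 to 3 is spent finding the weights with which the gradient trades gains at some states against losses at others, and then eliminating those weights. Along the direction used in Section~\ref{sec:main} no state loses, so there is no trade-off to evaluate. Starting from the worst state also removes stage 4, and only one segment is ever examined. What the two proofs share is the double use of Definition~\ref{def:error}. Identity \eqref{eq:diff}, if unrolled over an infinite horizon, would give the performance difference lemma of \citet{kakadelangford}, but a single step of it is enough here.

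Because nothing is linearized, \eqref{eq:gain} holds up to the full step $t=1$. Its derivation used neither stationarity nor $\rho$. Choosing $\pi^*$ deterministic, as one always can \citep{puterman}, makes $d$ a single action and gives the following.

\begin{cor}\label{cor:switch}
Let $\pi\in\Pi_\phi$ satisfy $(1-\gamma)\|V_\pi-V^*\|_\infty>2\epsilon_\phi$. Then switching some segment to some single action strictly raises the value on that segment and lowers it nowhere. In particular, if every segment has positive initial probability, the bound of Theorem~\ref{thm:main} holds for each $\pi\in\Pi_\phi$ at which no such switch increases $J$.
\end{cor}

Such policies need not be stationary points, as an example in the style of \citet{sjj94} shows. Keep the dynamics of Example~\ref{ex:tight}, make $\rho$ uniform, and let $r(s,a)=\ind(a\ne s)$. Then $J(\pi_p)=(1-\gamma)/2+2\gamma p(1-p)$. The corollary covers $\pi_0$ and $\pi_1$, while the only stationary point is $\pi_{1/2}$. The example also shows that randomized stationary points must be allowed for. The original proof is written for a policy with one action per segment, though it is easily adapted. The proof above needs no such adjustment.

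\section{Conclusion}
The horizon-free guarantee for policy gradient with aggregated states follows from one policy improvement step on one segment. The argument uses the aggregation error only for the policy at hand, and only on the segment of its worst state. It also carries over to overlapping segments, as Appendix~\ref{app:soft} shows. It does not address Russo's question of whether an error measure based on the optimal value function alone would suffice.

\appendix
\section{Soft state aggregation}\label{app:soft}
\citet{russo} notes that his proof depends on the segments forming a partition. Under soft aggregation \citep{sjj95}, each state $s$ instead has a probability vector $\phi(\cdot|s)$ on $\{1,\dots,m\}$, and a parameter $\theta\in\Delta(\Ac)^m$ defines the policy $\pi_\theta(s)=\sum_i\phi(i|s)\theta_i$. The sets $B_i=\{s:\phi(i|s)>0\}$ may overlap. We measure error within these sets, as \citet{libertsekas} do for the optimal value function.

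\begin{thm}
Assume $\rho(B_i)>0$ for every $i$. Let $\theta$ be a stationary point of $\theta\mapsto J(\pi_\theta)$ on $\Delta(\Ac)^m$ and write $\pi=\pi_\theta$. If $|Q_\pi(s,a)-Q_\pi(s',a)|\le\epsilon$ for all $a$, all $i$ and all $s,s'\in B_i$, then $(1-\gamma)\|V_\pi-V^*\|_\infty\le2\epsilon$.
\end{thm}

\begin{proof}
Define $M$, $x$ and $d$ as in the proof of Theorem~\ref{thm:main}, and suppose $\delta=(1-\gamma)M-2\epsilon>0$. With $g_i(s)=Q_\pi(s,d)-Q_\pi(s,\theta_i)$, we have
\[
(1-\gamma)M\le A_\pi(x,d)=\sum_i\phi(i|x)g_i(x).
\]
So some $i$ with $x\in B_i$ has $g_i(x)\ge(1-\gamma)M$, and then $g_i\ge\delta$ on $B_i$. Replacing $\theta_i$ by $(1-t)\theta_i+td$ produces a policy $\mu$ with $A_\pi(s,\mu(s))=t\phi(i|s)g_i(s)\ge t\delta\phi(i|s)$. The derivation of \eqref{eq:gain}, with $\phi(i|\cdot)$ in place of $\ind_B$, gives
\[
\frac{J(\mu)-J(\pi)}{t}\ge(1-\gamma)\delta\sum_s\rho(s)\phi(i|s)>0\qquad\text{for all }t\in(0,1],
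\]
which contradicts stationarity.
\end{proof}

\end{document}
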